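# The price of a threshold in endpoint estimation under a condition on high order moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Within the Weibull domain of attraction with exponent $\alpha$, we find all the distributions for which the high order moments endpoint estimator, used with order $n^{1/(\alpha+2\beta)}$, has error $O_{\mathbb P}(r_n)$, where $r_n=n^{-(1+\beta)/(\alpha+2\beta)}$. They are described by a second order condition on the moments. For $\alpha>2$, and over large enough balls of this class, we determine up to constants the minimax error of estimators based on the $k$ largest observations, for every $k$. The rate $r_n$ is optimal. It can be reached if and only if $k$ is at least of order $(\ln n)^\alpha$ times the classical optimal number of order statistics. Smooth equivariant tail functionals with nonrandom $k$ gain, in the worst case, no power of $n$ over the threshold itself. Finally, for $\alpha>2$ we exhibit two distributions for which high order moments are nearly $\sqrt n$-consistent, while the extreme-value moment and likelihood estimators, with any nonrandom $k=o(n)$, gain no power of $n$ over the sample maximum for at least one of the two.

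**AMS Subject Classifications:** 62G32, 62G05, 62C20.

**Keywords:** Endpoint estimation, high order moments, minimax lower bound, upper order statistics, Tauberian remainder.

## 1 Introduction

Consider an independent sample $X_1,\dots,X_n$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$, from a distribution function $F$ whose right endpoint $\theta$ is finite. Write $\mu_p=\mathbb E e^{pX}$ and $\widehat\mu_p=n^{-1}\sum_i e^{pX_i}$. Extending their work on positive variables (Girard *et al.*, 2012a), Girard *et al.* (2012b) proposed the estimator

$$\widehat\theta_n=\frac1a\left\{\ln\frac{\widehat\mu_{p_n}}{\widehat\mu_{p_n+1}}-\ln\frac{\widehat\mu_{bp_n}}{\widehat\mu_{bp_n+b}}\right\},\qquad a>0,\quad b=a+1,\quad p_n\to\infty .$$

Their Theorem 3 proves its asymptotic normality under two assumptions.

$(A_1)$ $1-F(\theta-y)=y^\alpha L(1/y)$ for $y>0$, with $\alpha>0$ and $L$ slowly varying at infinity.

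$(A_2)$ $L(t)=c\exp\int_1^t\eta(s)s^{-1}ds$, where $\eta$ is bounded, nonzero, $C^1$, ultimately monotonic and tends to $0$, $|\eta'|$ is regularly varying, and $t\eta'(t)/\eta(t)\to\nu\le0$.

When $\alpha>2$ and $|\eta(t)|$ has order $t^{-\beta}$ with $\beta>0$, the resulting error is essentially

$$r_n=n^{-(1+\beta)/(\alpha+2\beta)} .$$

Under such tail conditions, the classical threshold estimators reach the same rate with about

$$k_n^*=n^{2\beta/(\alpha+2\beta)}$$

upper order statistics. See Hall (1982) and Smith (1987) for likelihood methods, and Dekkers *et al.* (1989), Aarssen and de Haan (1994) and Ferreira *et al.* (2003) for extreme-value moment methods. Later work, such as Fraga Alves *et al.* (2017), also places its second order condition on the tail. So do the lower bounds of Hall and Welsh (1984), Drees (2001) and Novak (2014) for the tail index and related quantities. For support curves, see Hall *et al.* (1997).

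We ask how far $(A_2)$ can be weakened, and whether the two kinds of estimators remain equivalent once this is done. Theorem 1 replaces $(A_2)$ by a condition that is necessary and sufficient for the rate $r_n$, in the spirit of the maxisets of Kerkyacharian and Picard (2002). Theorem 2 is the main result. Under this condition, and for $\alpha>2$, the best error obtainable from the $k$ largest observations has order

$$r_{n,k}=r_n\left(\frac{x}{\ln x}\right)^{\alpha/2-1},\qquad x=x_{n,k}=\max\left\{e,\ \left(\frac{k_n^*}{k}\right)^{1/\alpha}\ln n\right\}. \tag{1}$$

Thus no estimator improves on the rate of $\widehat\theta_n$. Moreover, observations with rank of order $k_n^*(\ln n)^\alpha$ are indispensable for this rate, although $\widehat\theta_n$ gives them polynomially small weights. Theorem 3 shows that the loss becomes a power of $n$ for fixed smooth tail functionals.

The analytic background is classical. A power remainder for a Laplace transform yields only a logarithmic remainder for the underlying measure, and oscillating examples show that this is sharp. This is due to Freud and Korevaar; see Korevaar (2004, Chapter VII). The perturbations in Theorems 3 and 4 are of this type. The polynomials used for Theorem 2 are the maximally flat filters of Herrmann (1971), and the lower bound for $k=n$ follows the two-point pattern of Hall and Welsh (1984). To our knowledge, the characterization, the dependence on $k$ in (1) and the separation between the estimators are new.

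Section 2 contains Theorems 1–3. Section 3 gives two explicit distributions that separate the estimators. Five lemmas are collected in the Appendix.

## 2 Main results

Fix $\alpha>0$. Let $Y=\theta-X$, let $G$ be its distribution function, and set

$$M(p)=\mathbb Ee^{-pY}=e^{-p\theta}\mu_p,\qquad \ell(p)=p^\alpha M(p).$$

For $\beta>0$ and $B\ge1$, let $\mathcal M(\beta,B)$ be the set of distributions with a finite right endpoint that satisfy

$(M)$ $\quad B^{-1}\le \ell(p)\le B$ and $|\ell'(p)|\le Bp^{-1-\beta}$ for all $p\ge1$.

By Lemma 1, $(M)$ implies $(A_1)$. Conversely, $(M)$ holds for some $B$ under $(A_1)$ and $(A_2)$ if $\eta(t)=O(t^{-\beta})$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$ or $k$, and in statements uniform over $\mathcal M(\beta,B)$ they do not depend on $F$. Let $\Theta(p)$ be the expression defining $\widehat\theta_n$, with $p$ and $\mu$ in place of $p_n$ and $\widehat\mu$.

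**Theorem 1.** *Assume $(A_1)$.*

*(i) If $p_n\to\infty$ and $np_n^{-\alpha}L(p_n)\to\infty$, then*

$$\sqrt{nL(p_n)}\,p_n^{1-\alpha/2}\big(\widehat\theta_n-\Theta(p_n)\big)\xrightarrow{d}\mathcal N(0,V),\qquad V=\frac{\alpha+1}{a^2\Gamma(\alpha)}\left[\frac{1+b^\alpha}{2^{\alpha+2}}-\frac{2b^{\alpha+1}}{(1+b)^{\alpha+2}}\right].$$

*(ii) Let $p_n=n^{1/(\alpha+2\beta)}$. Then $\widehat\theta_n-\theta=O_{\mathbb P}(r_n)$ if and only if $F\in\mathcal M(\beta,B)$ for some $B$. The bound is uniform over each $\mathcal M(\beta,B)$.*

**Proof.** Write $p=p_n$. For $j\in\{1,b\}$, let $U_j(s)=e^{-jsY}/M(js)$, which has mean $1$, and

$$W_j=U_j(p)-U_j(p+1)=\int_p^{p+1}j\left\{Y+\frac{M'(js)}{M(js)}\right\}U_j(s)\,ds .$$

With bars denoting sample means,

$$a\big(\widehat\theta_n-\Theta(p)\big)=\ln\left(1+\frac{\overline W_1}{\overline U_1(p+1)}\right)-\ln\left(1+\frac{\overline W_b}{\overline U_b(p+1)}\right). \tag{2}$$

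The bounds $p|M'(p)|\le CM(p)$ and $M(2bp)\ge cM(p)$ hold for $p\ge1$ by Lemma 1(i). They also hold uniformly under $(M)$. They give $|W_j|\le Ce^{-pY/2}/(pM(p))$, and

$$\mathbb EW_j^2\le \frac{C}{p^2M(p)},\qquad \mathbb EU_j(p+1)^2\le\frac{C}{M(p)} . \tag{3}$$

In particular, the denominators in (2) tend to $1$ in probability when $nM(p)\to\infty$.

Let $\varphi_j(z)=j^\alpha(jz-\alpha)e^{-jz}$. Lemma 1(i) shows that $|pM(p)W_j-\varphi_j(pY)|\le o(1)e^{-pY/2}$, with a nonrandom $o(1)$, and then that

$$p^2M(p)\operatorname{Var}(W_1-W_b)\to\frac1{\Gamma(\alpha)}\int_0^\infty(\varphi_1-\varphi_b)^2(z)\,z^{\alpha-1}dz=a^2\Gamma(\alpha+1)V .$$

Also $|W_1-W_b|/\sqrt{n\operatorname{Var}(W_1-W_b)}\le C/\sqrt{nM(p)}\to0$. Lindeberg's theorem and (2) prove (i).

For (ii), put $\Delta(p)=\ln\ell(bp)-\ln\ell(p)$. Direct substitution gives

$$a(\Theta(p)-\theta)=\Delta(p+1)-\Delta(p). \tag{4}$$

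Under $(M)$ this is $O(p^{-1-\beta})$, while (2) and (3) give $\widehat\theta_n-\Theta(p)=O_{\mathbb P}(n^{-1/2}p^{\alpha/2-1})$. Both bounds are uniform, and both have order $r_n$.

Conversely, suppose that $\widehat\theta_n-\theta=O_{\mathbb P}(r_n)$. By (i), $\widehat\theta_n$ falls on each side of $\Theta(p_n)$ with probability tending to $1/2$. Hence $\Theta(p_n)-\theta=O(p_n^{-1-\beta})$. Lemma 1(i) gives $\Delta^{(i)}(p)=O(p^{-i})$ for every $i\ge1$, so $\Theta'(p)=O(p^{-2})$. Since $p_{n+1}-p_n=O(p_n/n)$, the quantity (4) is $O(p^{-1-\beta})$ as $p\to\infty$ through all real values.

Take an integer $J\ge\beta$ and numbers $e_1,\dots,e_J$ such that $\sum_ie_ii^l=\mathbf 1\{l=1\}$ for $1\le l\le J$. Taylor's formula yields

$$\Delta'(p)=\sum_{i=1}^Je_i\{\Delta(p+i)-\Delta(p)\}+O(p^{-J-1})=O(p^{-1-\beta}).$$

The function $\eta^*(p)=p\ell'(p)/\ell(p)$ tends to $0$ and satisfies $\eta^*(bp)-\eta^*(p)=p\Delta'(p)$. Summing along $p,bp,b^2p,\dots$ gives $\eta^*(p)=O(p^{-\beta})$. Thus $\ell$ has a finite positive limit, and $(M)$ holds for some $B$. ∎

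From now on $\alpha>2$, and $B_0=B_0(\alpha,\beta)$ is the constant of Lemma 3. Let $\mathcal T_{n,k}$ be the set of all measurable functions of $(X_{n-k+1,n},\dots,X_{n,n})$. These functions may depend on $n,k,\alpha,\beta$ and $B$.

**Theorem 2.** *Let $\alpha>2$, $\beta>0$ and $B\ge B_0$, and define $r_{n,k}$ by (1).*

*(i) There is $c>0$ such that, for all large $n$ and all $1\le k\le n$,*

$$\inf_{T\in\mathcal T_{n,k}}\ \sup_{F\in\mathcal M(\beta,B)}\mathbb P\big(|T-\theta|\ge c\,r_{n,k}\big)\ge\frac14 .$$

*(ii) There are estimators $\widetilde\theta_{n,k}\in\mathcal T_{n,k}$ such that*

$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \max_{1\le k\le n}\ \sup_{F\in\mathcal M(\beta,B)}\mathbb P\big(|\widetilde\theta_{n,k}-\theta|>R\,r_{n,k}\big)=0 .$$

**Proof.** Set $w_*=n^{-1/(\alpha+2\beta)}$, $d=(k/n)^{1/\alpha}$ and $\gamma=\alpha/2+\beta$. For $n\ge3$,

$$x=\max\Big\{e,\frac{w_*\ln n}{d}\Big\}\le n,\qquad r_{n,k}=n^{-1/2}\Big(\frac{w_*\ln x}{x}\Big)^{1-\alpha/2}\ge\frac d{\sqrt k}. \tag{5}$$

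Both parts use the polynomials $\Psi_m(z)=\sum_{j=m}^{2m-1}c_jz^j$ of Lemma 2.

**Proof of (i).** Let $G_0$, its density $g_0$ and the transform $\ell_H$ be as in Lemma 3. We compare two laws for $-X$, with distribution functions

$$G_0(\cdot-h)\qquad\text{and}\qquad G_0+H .$$

The corresponding endpoints are $-h$ and $0$. It suffices to check the hypotheses of Lemmas 3 and 4 with $h\ge c\,r_{n,k}$.

Define the constant $\kappa\in(0,1)$ by $8^{\kappa\ln n}=(k_n^*)^{1/8}$, and let $A=1600\gamma/\kappa$. Fix $\sigma>0$ so small that $A\sigma\le1$ and $n^{\alpha\sigma}\le(k_n^*)^{1/2}$. The constant $\varepsilon\in(0,1)$ will be taken small enough.

*Case 1: $x=e$.* Take $w=w_*$ and

$$h=\varepsilon n^{-1/2}w^{1-\alpha/2},\qquad H_0(y)=\chi(y)\{G_0(y-h)-G_0(y)\}, \tag{6}$$

where $\chi$ vanishes on $(-\infty,w]$, equals $1$ on $[2w,\infty)$, and is linear in between. Let $H=H_0$.

We have $h/w\to0$ and $|H_0'(y)|\le Chy^{\alpha-2}$ on $[w,2w]$, so $G_0+H$ is a distribution function. It coincides with $G_0(\cdot-h)$ on $[2w,\infty)$. By Lemma 5, the contribution of $[0,2w]$ to the squared Hellinger distance is at most

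$$Ch^2w^{\alpha-2}+2\int_w^{2w}\frac{(H_0')^2}{g_0}\le\frac{C\varepsilon^2}{n}. \tag{7}$$

Since $|H_0(y)|\le Chy^{\alpha-1}\mathbf 1\{y\ge w\}$,

$$p^\beta\big\{|\ell_{H_0}(p)|+p|\ell_{H_0}'(p)|\big\}\le Chp^{1+\beta}e^{-pw/2}\le C\varepsilon\Big(\frac{w_*}{w}\Big)^\gamma e^{-pw/4}. \tag{8}$$

For small $\varepsilon$, Lemma 3 applies, and so does Lemma 4 with $\delta=\infty$. Here $h=\varepsilon r_n\ge c\,r_{n,k}$.

*Case 2: $e<x\le n^\sigma$.* Take

$$\delta=16d,\qquad m=\lceil\kappa\ln n\rceil,\qquad w=\frac{Aw_*\ln x}{x}=\frac{Ad\ln x}{\ln n}\le d .$$

Note that $\delta\to0$ uniformly in $k$. Define $h$ and $H_0$ by (6), except that $\chi$ now decreases linearly from $1$ to $0$ on $[\delta,2\delta]$ and vanishes afterwards. Then $h=\varepsilon A^{1-\alpha/2}r_{n,k}$. Since $nw^\alpha\ge k_n^*x^{-\alpha}\ge(k_n^*)^{1/2}$,

$$8^mh/w\le8(k_n^*)^{-1/8}\to0. \tag{9}$$

Bounds (7) and (8) still hold, but the factor $(w_*/w)^\gamma$ may now be large. We cancel it by changing the law in a region that the estimator does not see. Put

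$$H(y)=H_0(y)-\sum_{j=m}^{2m-1}c_j\int_1^2H_0\Big(y-\frac{sj\delta}{m}\Big)ds .$$

All the shifts lie in $[\delta,4\delta]$. Hence $H=H_0$ on $[0,\delta]$, and $H$ vanishes outside $[w,6\delta]$. Moreover,

$$|H'(y)|\le Chy^{\alpha-2}\ \text{ on }[w,\delta],\qquad |H'(y)|\le C8^mh\delta^{\alpha-2}\ \text{ on }[\delta,6\delta].$$

By (9), $H'/g_0\to0$ uniformly, so $G_0+H$ is a distribution function.

Let $\Phi(t)=1-\Psi_m(e^{-t})$ for $t\ge0$. By Lemma 2(i), $\Phi$ is nondecreasing and $0\le\Phi(t)\le\min\{1,(4t)^m\}$. We have

$$\ell_H=\ell_{H_0}\,\phi,\qquad \phi(p)=\int_1^2\Phi(sp\delta/m)\,ds,\qquad p\phi'(p)=\int_1^2s\,\partial_s\{\Phi(sp\delta/m)\}\,ds .$$

Monotonicity of $\Phi$ therefore gives

$$\phi(p)+p|\phi'(p)|\le3\Phi(2p\delta/m)\le3\min\{1,(8p\delta/m)^m\}.$$

If $p\le m/(8e\delta)$, this minimum is at most $e^{-m}$. Otherwise $e^{-pw/4}\le e^{-mw/(32e\delta)}$. Combining these bounds with (8) and $w_*/w\le x$,

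$$p^{1+\beta}|\ell_H'(p)|\le C\varepsilon x^\gamma\exp\Big(-\frac{mw}{100\delta}\Big)\le C\varepsilon x^{\gamma-\kappa A/1600}=C\varepsilon .$$

So Lemma 3 applies for small $\varepsilon$.

The two distribution functions coincide on $[2w,\delta]$, and their common value at $\delta$ is at least $G_0(8d)\ge20k/n$. Thus (7) bounds the squared Hellinger distance between the laws censored at $\delta$, and Lemma 4 applies.

*Case 3: $x>n^\sigma$.* Now $w_*(\ln x)/x\ge\sigma d$, so $r_{n,k}\le Cd/\sqrt k$. Take $H=0$, $\delta=16d$ and $h=\varepsilon d/\sqrt k$. Again $\delta\to0$ and $G_0(\delta-h)\ge20k/n$. Lemma 5 bounds the squared Hellinger distance between the censored laws by $C\varepsilon^2/n$, and Lemma 4 completes the proof of (i).

**Proof of (ii).** Define $c_*$ by $eB(2c_*)^\alpha=1/2$. In this part, set

$$w=\frac{c_*}{10}\,\frac{w_*\ln x}{x},\qquad m=\Big\lceil\frac{\ln x}5\Big\rceil,\qquad N=nw^\alpha,\qquad\rho=\frac w{\sqrt N}.$$

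Then $\rho$ is a constant multiple of $r_{n,k}$. By (5),

$$c_*d/w\ge10\ln n/\ln x\ge10, \tag{10}$$

and in particular $N\le k$. With $\psi(y)=\Psi_m(e^{-y})$, put

$$S_s(t)=\frac1n\sum_{i=1}^k\psi\Big(\frac{s(t-X_{n-i+1,n})}{w}\Big),\qquad s\in\{1,2,4\}.$$

Let $\widetilde\theta_{n,k}$ be the smallest point $t$ of $\rho\mathbb Z\cap[X_{n,n},X_{n,n}+w]$ at which

$$S_1(t)S_4(t)\le S_2(t)^2, \tag{11}$$

and let it be $X_{n,n}$ if there is no such point.

Write $S_s^\circ$ for the same sum taken over all $n$ observations, and let $u=(t-\theta)/w$. Suppose that $|u|\le1/24$. With $I$ as in Lemma 2(ii),

$$\Big(\frac sw\Big)^\alpha\mathbb ES^\circ_s(t)=\sum_jc_jj^{-\alpha}e^{-jsu}\ell(js/w)=\ell(\infty)I(su)+O(12^mw^\beta),$$

because $\sum_j|c_j|e^{j/6}\le(8e^{1/3})^m\le12^m$. Now $12^m\le12\sqrt x$ and $w^\beta\sqrt N=(w/w_*)^\gamma\le x^{-1/2}$, so the remainder is $O(N^{-1/2})$. The bound $0\le\psi(y)\le4e^{-y}$ gives $\operatorname{Var}S_s^\circ(t)\le CM(2s/w)/n\le Cw^{2\alpha}/N$. Consequently

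$$\mathbb E\Big\{\Big(\frac sw\Big)^\alpha S_s^\circ(t)-\ell(\infty)I(su)\Big\}^2\le\frac CN . \tag{12}$$

By Lemma 2(ii), uniformly in $m$,

$$\ln I(u)-2\ln I(2u)+\ln I(4u)=\frac{I'(0)}{I(0)}\,u+O(u^2),\qquad \frac{I'(0)}{I(0)}\le-c .$$

Hence there are constants $u_0\in(0,1/24]$ and $c'>0$ with the following property. If $0<|u|\le u_0$ and

$$\big|(s/w)^\alpha S_s(t)-\ell(\infty)I(su)\big|\le2c'|u|\quad\text{for }s=1,2,4, \tag{13}$$

then (11) holds if and only if $u>0$.

Let $R$ be large, and suppose first that $(R+1)N^{-1/2}\le u_0$. The following three events hold together with probability at least $1-C/R$.

1. We have $\theta-X_{n,n}\le u_0w$. By Lemma 1(ii), this fails with probability at most $e^{-cN}$.
2. At most $k$ of the $Y_i$ are at most $2c_*d$. Their expected number is at most $k/2$, so this fails with probability at most $2/k\le2/N$.
3. At every grid point with $RN^{-1/2}\le|u|\le u_0$, (13) holds with $S_s^\circ$ in place of $S_s$ and $c'$ in place of $2c'$. The values of $u$ are spaced by $N^{-1/2}$. By (12), the probability of failure is at most $\sum_uC/(Nu^2)\le C/R$.

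On the second event, for $|u|\le u_0$, each omitted observation satisfies $t-X_i\ge c_*d$. By Lemma 2(i) and (10), for large $n$,

$$0\le S_s^\circ(t)-S_s(t)\le\big(4e^{-c_*d/w}\big)^m\le4^mn^{-2}\le1/n .$$

After multiplication by $(s/w)^\alpha$, this is at most $C/N\le c'RN^{-1/2}$. So (13) holds at all the grid points of the third event. No grid point of $[X_{n,n},\theta-R\rho]$ then satisfies (11). The first grid point of $[\theta+R\rho,\infty)$ does satisfy it, and lies in $[X_{n,n},X_{n,n}+w]$. Thus $|\widetilde\theta_{n,k}-\theta|\le(R+1)\rho$.

Suppose next that $(R+1)N^{-1/2}>u_0$. Then $w=\rho\sqrt N$ and $n^{-1/\alpha}=\rho N^{1/2-1/\alpha}$ are both at most $CR\rho$. We always have $|\widetilde\theta_{n,k}-\theta|\le w+\theta-X_{n,n}$. For large $n$, Lemma 1(ii) gives $\mathbb P(\theta-X_{n,n}>Rn^{-1/\alpha})\le e^{-cR^\alpha}$.

In both cases $\mathbb P(|\widetilde\theta_{n,k}-\theta|>CR^2\rho)\le C/R$ for large $n$, which proves (ii). ∎

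Formula (1) has two notable consequences.

1. The rate $r_n$ can be attained from the $k_n$ largest observations if and only if $\liminf k_n/\{k_n^*(\ln n)^\alpha\}>0$.
2. With the classical choice $k\asymp k_n^*$, the best estimator loses a factor of exact order $(\ln n/\ln\ln n)^{\alpha/2-1}$ against $\widehat\theta_n$.

An estimator in $\mathcal T_{n,k}$ may change its form with $n$. Many usual estimators instead apply one fixed functional to the tail quantile function

$$Q_{n,k}(s)=X_{n-\lfloor ks\rfloor,n},\qquad 0\le s\le1,$$

a point of view due to Drees (1998). Let $Q_0(s)=-s^{1/\alpha}$. We consider measurable functionals $T$ of bounded nonincreasing functions on $[0,1]$ that satisfy the following condition.

$(S)$ $T(uQ+v)=uT(Q)+v$ for all $u>0$ and $v\in\mathbb R$. Moreover, there are $\tau>0$ and a finite signed measure $\lambda$ on $[0,1]$, not zero on $(0,1]$, such that

$$T(Q)=\int(Q-Q_0)\,d\lambda+O\big(\|Q-Q_0\|_\infty^{1+\tau}\big)\quad\text{as }\|Q-Q_0\|_\infty\to0 .$$

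An example is the extreme-value moment estimator, in the translation equivariant form of Ferreira *et al.* (2003):

$$T(Q)=Q(1)+\frac{N_1N_2}{2N_1^2-N_2},\qquad N_j=\int_0^1\{Q(s)-Q(1)\}^jds, \tag{14}$$

with $T(Q)=Q(0)$ if the denominator vanishes. At $Q_0$ we have $N_1=1/(\alpha+1)$ and $N_2=2/\{(\alpha+1)(\alpha+2)\}$, so $T(Q_0)=0$. Taylor's formula gives $(S)$ with $\tau=1$, where $\lambda$ has total mass $1$ and no atom at $0$.

**Theorem 3.** *Let $\alpha>2$, $\beta>0$ and $B\ge B_0$, and let $T$ satisfy $(S)$. For every $\varepsilon>0$ and every nonrandom sequence $1\le k_n\le n/4$,*

$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal M(\beta,B)}\mathbb P\Big(|T(Q_{n,k_n})-\theta|\ge(k_n/n)^{1/\alpha}\,n^{-\varepsilon}\Big)\ge\frac14 .$$

The threshold $X_{n-k,n}$ itself has error of order $(k/n)^{1/\alpha}$. In particular, however large $\beta$ is, no such functional beats the rate $n^{-1/\alpha}$ of the maximum by a power of $n$ uniformly over the class.

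**Proof.** For those $n$ with $k=k_n\le n^\varepsilon$, the result follows from Theorem 2(i), applied with $k+1$, and from (5). Assume therefore that $k>n^\varepsilon$.

We first choose a frequency that $T$ does not suppress. The function

$$\Lambda(\omega)=\int_{(0,1]}s^{(1+\beta+i\omega)/\alpha}\exp(-s^{1/\alpha})\,\lambda(ds)$$

is bounded and continuous on the closed lower half-plane, and analytic inside it. It is not identically zero, by uniqueness of Fourier transforms. Any function with these properties satisfies $\int_{\mathbb R}\big|\ln|\Lambda(\omega)|\big|(1+\omega^2)^{-1}d\omega<\infty$ (Koosis, 1988, Section III.G). Hence $\int_\Omega^{2\Omega}\big|\ln|\Lambda|\big|=o(\Omega^2)$ as $\Omega\to\infty$. We can thus choose $\omega=\omega_n$ and a phase $\varphi=\varphi_n$ such that

$$\beta\ln n\le\omega\le2\beta\ln n,\qquad e^{i\varphi}\Lambda(\omega)=|\Lambda(\omega)|=n^{o(1)} .$$

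Let $\delta=(2k/n)^{1/\alpha}<1$ and $\xi=n^{-\varepsilon/(4\alpha)}$. Take $\theta=0$ and $G=G_0+H$, where

$$H(y)=\frac\xi2\,y^\alpha f(y/\delta),\qquad f(v)=v^\beta e^{-v}\cos(\omega\ln v+\varphi).$$

Since $H(0)=H(\infty)=0$ and $|H'|\le C\xi\omega g_0=o(1)g_0$, $G$ is a distribution function. With $z=\alpha+\beta+1+i\omega$,

$$\ell_H(p)=\frac\xi2\operatorname{Re}\Big\{e^{i\varphi}\,\Gamma(z)\,(p\delta)^{\alpha+1}(1+p\delta)^{-z}\Big\}.$$

Stirling's formula gives $\omega|\Gamma(z)|\le Ce^{-\omega}$. Therefore $p^{1+\beta}|\ell_H'(p)|\le C(n\delta)^{-\beta}\to0$, and Lemma 3 shows that $F\in\mathcal M(\beta,B)$ for large $n$.

For $0\le s\le3/2$, the function $q(s)=G^{-1}(ks/n)/\delta$ solves $q^\alpha\{1+\xi f(q)\}=s$. Since $|f|\le C$ and $|vf'(v)|\le C\omega$, we have, uniformly in $s$,

$$q(s)=s^{1/\alpha}-\frac\xi\alpha s^{1/\alpha}f(s^{1/\alpha})+O(\xi^2\ln n).$$

The inequality $G'\ge g_0/2$ also gives $|q(s)-q(s')|\le C|s-s'|^{1/\alpha}$.

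Write $Q_{n,k}(s)=-\delta\,q(nU_{\lfloor ks\rfloor+1,n}/k)$, where the $U_{i,n}$ are uniform order statistics. Their representation by sums of exponential variables and Kolmogorov's inequality give

$$\sup_{0\le s\le1}\big|nU_{\lfloor ks\rfloor+1,n}/k-s\big|=O_{\mathbb P}(k^{-1/2}).$$

As $k^{-1/(2\alpha)}\le\xi^2$, it follows that, uniformly on $[0,1]$,

$$\frac{Q_{n,k}(s)}\delta=Q_0(s)+\frac\xi\alpha s^{1/\alpha}f(s^{1/\alpha})+O_{\mathbb P}(\xi^2\ln n).$$

Condition $(S)$ now yields

$$\frac{T(Q_{n,k})}\delta=\frac\xi\alpha|\Lambda(\omega)|+O_{\mathbb P}\big(\xi^2\ln n+\xi^{1+\tau}\big).$$

The first term is $n^{-\varepsilon/(4\alpha)+o(1)}$ and dominates the second. So $T(Q_{n,k})\ge\delta n^{-\varepsilon}$ with probability tending to $1$. ∎

## 3 Analytical illustration

The unfavourable distributions above depend on $n$. We now give two fixed ones. For $\varphi\in\{0,\pi/2\}$, let $F_\varphi$ be any distribution with endpoint $\theta=0$ such that

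$$1-F_\varphi(-y)=y^\alpha\{1+f_\varphi(y)\},\qquad f_\varphi(y)=\frac{\cos\big(\ln^3(1/y)-\varphi\big)}{\ln^3(1/y)},\qquad 0<y\le y_0, \tag{15}$$

where $y_0$ is small. Near $0$, the density $g$ of $Y$ is smooth, with $g(y)\sim\alpha y^{\alpha-1}$ and $|g'(y)|\le Cy^{\alpha-2}\ln(1/y)$. The function $\eta$ tends to $0$, but it oscillates.

We compare $\widehat\theta_n$ with the moment estimator (14) and with the generalized Pareto likelihood estimator (Smith, 1987). The latter is a root $t>X_{n,n}$ of

$$\Big(1-\frac1k\sum_{i=1}^k\ln Z_i(t)\Big)\,\frac1k\sum_{i=1}^kZ_i(t)=1,\qquad Z_i(t)=\frac{t-X_{n-k,n}}{t-X_{n-i+1,n}} . \tag{16}$$

The root may be selected by any measurable translation equivariant rule, and $X_{n,n}$ is used if there is none.

**Theorem 4.** *Let $\alpha>2$.*

*(i) Let $p_n=n^\varepsilon$ with $0<\varepsilon<1/\alpha$. Under both distributions (15),*

$$n^{1/2-\varepsilon(\alpha/2-1)}\,(\widehat\theta_n-\theta)\xrightarrow{d}\mathcal N(0,V).$$

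*(ii) Let $\check\theta_n$ be the moment estimator or the likelihood estimator, computed with any nonrandom $k_n\ge1$ such that $k_n/n\to0$. For every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \max_{\varphi\in\{0,\pi/2\}}\mathbb P_{F_\varphi}\big(|\check\theta_n-\theta|\ge n^{-1/\alpha-\varepsilon}\big)\ge\frac14 .$$

**Proof.** We have $\ell(p)=\Gamma(\alpha+1)+p^{\alpha+1}J(p)$, where $J(p)=\int_0^\infty e^{-py}\{G(y)-y^\alpha\}dy$. We claim that $J$ and $J'$ decay faster than every power of $p$. The range $y>y_0$ contributes exponentially small terms, so it suffices to consider

$$\int_0^{y_0}e^{-py}\,y^{\alpha+j}\,\frac{\exp\{i\ln^3(1/y)\}}{\ln^3(1/y)}\,dy,\qquad j=0,1.$$

For $y=re^{-i\vartheta}$ with $0\le\vartheta\le1$,

$$\big|\exp\{i\ln^3(1/y)\}\big|=\exp(\vartheta^3-3\vartheta\ln^2r),\qquad|e^{-py}|\le e^{-pr\cos1}.$$

Move the path of integration to the ray $\vartheta=1$, followed by the arc $r=y_0$. The arc contributes $O(e^{-cp})$. On the ray, $\exp(-3\ln^2r)=O(r^K)$ for every $K$. This proves the claim.

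Thus, for every $\beta$, $(M)$ holds with some $B$. By (4), $\Theta(p_n)-\theta$ is smaller than every power of $1/n$. Theorem 1(i) then gives (i).

For (ii), write $k=k_n$ and $d=(k/n)^{1/\alpha}$. Consider first those $n$ with $k\le n^\varepsilon$. Compare $F_0$ with its translate by $-h$, where $h=2n^{-1/\alpha-\varepsilon}$, and censor at $\delta=16d$. By Lemma 5, $n$ times the squared Hellinger distance is at most $Cn^{-2\varepsilon}k\ln^2n\to0$. Lemma 4 applies with $k+1$ in place of $k$. By equivariance, the error has the same law under both distributions, which gives the result.

Now let $k>n^\varepsilon$, and put $s_n=\ln(1/d)$. Then $s_n\to\infty$ and $s_n\le\ln n$. Choose $\varphi\in\{0,\pi/2\}$ so that

$$\zeta=s_n^{-3}\cos(s_n^3-\varphi)\quad\text{satisfies}\quad|\zeta|\ge s_n^{-3}/\sqrt2 .$$

Let $D=-X_{n-k,n}$. Since $G(D)=(k/n)\{1+O_{\mathbb P}(k^{-1/2})\}$, we have $D=d\{1+O_{\mathbb P}(s_n^{-3})\}$. Hence $\ln^3(1/D)=s_n^3+o_{\mathbb P}(1)$ and $f_\varphi(D)=\zeta+o_{\mathbb P}(\zeta)$.

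For $j\in\{-1,0,1,2\}$, let $E_j$ be the mean of $\int_{Y_i/D}^1v^{j-1}dv$ over the $k$ smallest $Y_i$. Given $D\le y_0$, this is a mean of $k$ independent variables, whose variance is bounded because $\alpha>2$. Its conditional expectation is

$$\int_0^1v^{j-1}\frac{G(Dv)}{G(D)}dv=\frac{1}{1+f_\varphi(D)}\left\{\frac1{\alpha+j}+\int_0^1v^{\alpha+j-1}f_\varphi(Dv)\,dv\right\}.$$

The substitution $v=e^{-t}$ and one integration by parts show that the last integral is $O(\ln^{-5}(1/D))$. Therefore

$$E_j=\frac{1-\zeta+o_{\mathbb P}(\zeta)}{\alpha+j}.$$

In (14), $N_1=DE_1$ and $N_2=2D^2(E_1-E_2)$. The moment estimator thus equals $(\alpha+1)\,d\,\zeta\,\{1+o_{\mathbb P}(1)\}$. Its absolute value exceeds $n^{-1/\alpha-\varepsilon}$ with probability tending to $1$.

Finally, $-X_{n,n}$ has exact order $n^{-1/\alpha}$ in probability. So $Z_i(t)=Z_i(0)\{1+O_{\mathbb P}(n^{-\varepsilon})\}$, uniformly in $i$ and in $|t|\le n^{-1/\alpha-\varepsilon}$. Uniformly on this interval, the left-hand side of (16) is

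$$(1-E_0)(1+E_{-1})+O_{\mathbb P}(n^{-\varepsilon})=1+\frac{\zeta\{1+o_{\mathbb P}(1)\}}{\alpha(\alpha-1)} .$$

With probability tending to $1$, the interval therefore contains neither a root of (16) nor $X_{n,n}$. ∎

Theorems 3 and 4 make no claim about data-driven thresholds. Theorem 2 covers them, provided that the whole procedure uses only the $k$ largest observations.

## 4 Appendix: Auxiliary results

The first lemma relates the tail to the moments.

**Lemma 1.** *(i) Under $(A_1)$, $M(p)\sim\Gamma(\alpha+1)p^{-\alpha}L(p)$ as $p\to\infty$. For every integer $j\ge0$ and every $t>0$,*

$$\frac{\mathbb E\{(pY)^je^{-tpY}\}}{M(p)}\to\frac1{\Gamma(\alpha)}\int_0^\infty z^{j+\alpha-1}e^{-tz}dz .$$

*(ii) Every $F\in\mathcal M(\beta,B)$ satisfies $(A_1)$. Uniformly over this class, $|\ell(p)-\ell(\infty)|\le Cp^{-\beta}$ for $p\ge1$, $G(y)\le eBy^\alpha$ for $y>0$, and $G(y)\ge cy^\alpha$ for $0<y\le1$.*

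*(iii) If $(A_1)$ and $(A_2)$ hold and $\eta(t)=O(t^{-\beta})$, then $(M)$ holds for some $B$.*

**Proof of Lemma 1.** For $\varphi(z)=z^je^{-tz}$, we have $\mathbb E\varphi(pY)=-\int_0^\infty\varphi'(z)G(z/p)\,dz$. The ratio $G(z/p)/G(1/p)$ tends to $z^\alpha$, and is at most $C(1+z)^{\alpha+1}$ by Potter's bounds. Dominated convergence proves (i).

Under $(M)$, the bound on $\ell(p)-\ell(\infty)$ follows by integration, and $(A_1)$ follows from Karamata's Tauberian theorem (Bingham *et al.*, 1987, Section 1.7). For $y\le1$ we have $G(y)\le eM(1/y)\le eBy^\alpha$, and this bound is trivial for $y>1$. Next, $M(p)\le G(y)+e^{-py/2}M(p/2)$. Taking $p=K/y$ with $K\ge2$ gives

$$G(y)\ge(y/K)^\alpha\big(B^{-1}-2^\alpha Be^{-K/2}\big),$$

and a large $K$ proves (ii).

In (iii), $L$ is bounded and has a positive limit, and $|\eta(t)|\le Ct^{-\beta}$ for all $t>0$. The result follows from

$$\ell(p)=\int_0^\infty e^{-z}z^\alpha L(p/z)\,dz,\qquad p\ell'(p)=\int_0^\infty e^{-z}z^\alpha L(p/z)\,\eta(p/z)\,dz. \qquad∎$$

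In the remaining lemmas, $\alpha>2$.

**Lemma 2.** *For $m\ge1$, let*

$$\Psi_m(z)=m\binom{2m-1}{m}\int_0^zt^{m-1}(1-t)^{m-1}dt=\sum_{j=m}^{2m-1}c_jz^j .$$

*(i) We have $\sum_j|c_j|\le8^m$. On $[0,1]$, $\Psi_m$ increases from $0$ to $1$, $\Psi_m(z)+\Psi_m(1-z)=1$, and $\Psi_m(z)\le(4z)^m$.*

*(ii) The function $\psi(y)=\Psi_m(e^{-y})$ satisfies $0\le\psi(y)\le4e^{-y}$ for $y\ge-1/6$. If $I(u)=\sum_jc_jj^{-\alpha}e^{-ju}$, then on $[-1/6,1/6]$ the functions $I$, $-I'$ and $I''$ lie between two positive constants that depend only on $\alpha$.*

**Proof of Lemma 2.** On $[0,1]$, $\Psi_m$ is the Beta$(m,m)$ distribution function. The bounds in (i) follow from $\binom{2m-1}{m}\le4^{m-1}$, by expanding $(1-t)^{m-1}$ and by bounding it by $1$, respectively. In particular, $\Psi_m(z)\le\min\{1,(4z)^m\}\le4z$ on $[0,1]$. For $1\le z\le6/5$,

$$|\Psi_m(z)-1|\le\{4z(z-1)\}^{m-1}(z-1)\le1/5 .$$

Since $e^{1/6}<6/5$, this proves the bounds on $\psi$, and also shows that $\psi\ge1/2$ on $[-1/6,\ln2]$. It remains to apply the identity

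$$\sum_jc_jj^{-s}e^{-ju}=\frac1{\Gamma(s)}\int_0^\infty\psi(u+y)\,y^{s-1}dy$$

with $s=\alpha$, $\alpha-1$ and $\alpha-2$. ∎

The last three lemmas serve the lower bounds.

**Lemma 3.** *Let $G_0(y)=0$ for $y\le0$, $G_0(y)=y^\alpha/2$ on $[0,1]$, and $G_0(y)=1-1/(2y)$ for $y\ge1$. Denote its density by $g_0$, and set*

$$\ell_H(p)=p^{\alpha+1}\int_0^\infty e^{-py}H(y)\,dy .$$

*There are $B_0\ge2$ and $c_0>0$, depending only on $\alpha$ and $\beta$, with the following property. Suppose that $G_0+H$ is the distribution function of a variable $Y\ge0$, that $\ell_H(p)\to0$ as $p\to\infty$, and that $|\ell_H'(p)|\le c_0p^{-1-\beta}$ for $p\ge1$. Then, for any $\theta$, the law of $\theta-Y$ has endpoint $\theta$ and belongs to $\mathcal M(\beta,B_0)$.*

**Proof of Lemma 3.** We have

$$\ell_{G_0}(p)=\frac{\Gamma(\alpha+1)}2+p^{\alpha+1}\int_1^\infty e^{-py}\{G_0(y)-y^\alpha/2\}\,dy .$$

This function is positive, and its last term is exponentially small together with its derivative. So it satisfies $(M)$ with constant $B_0/2$ for some $B_0\ge2$. Take $c_0=\min(1,\beta)/B_0$. Then $|\ell_H|\le1/B_0$ on $[1,\infty)$, and $\ell=\ell_{G_0}+\ell_H$ satisfies $(M)$ with constant $B_0$. Since $\mathbb Ee^{-pY}$ does not decay exponentially, the left endpoint of $Y$ is $0$. ∎

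The squared Hellinger distance between two densities $f_0,f_1$ is $\int(\sqrt{f_0}-\sqrt{f_1})^2$. The next statement is Le Cam's two-point bound, applied to a censored sample.

**Lemma 4.** *Consider two laws for $X$ whose endpoints are at distance $h$, and let $0<\delta\le\infty$. Assume that the squared Hellinger distance between the two laws of $\min(-X,\delta)$ is at most $1/(16n)$. If $\delta<\infty$, assume also that $\mathbb P(-X<\delta)\ge20k/n$ under both. Then every $T\in\mathcal T_{n,k}$ satisfies $\mathbb P(|T-\theta|\ge h/2)\ge1/4$ under at least one of the two laws.*

**Proof of Lemma 4.** Let $T'$ be the value of $T$ on the sample $\max(X_i,-\delta)$, $1\le i\le n$. The total variation distance between the two laws of this sample is at most $1/4$. So the two error probabilities of $T'$ add up to at least $3/4$. We have $T=T'$ whenever at least $k$ observations exceed $-\delta$. By Chebyshev's inequality, this fails with probability at most $20/361<1/8$ under each law. The two error probabilities of $T$ therefore add up to at least $1/2$. ∎

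**Lemma 5.** *Let $0<2h\le\delta\le1/2$ and $j\in\{0,1\}$. Suppose that $Y>0$, that $\mathbb P(Y\le\delta)\le1/2$, and that $Y$ has a $C^1$ density $g$ on $(0,\delta]$ with*

$$cy^{\alpha-1}\le g(y)\le Cy^{\alpha-1},\qquad|g'(y)|\le Cy^{\alpha-2}\ln^j(1/y).$$

*Then the squared Hellinger distance between the laws of $\min(Y,\delta)$ and $\min(Y+h,\delta)$ is at most $C'h^2\delta^{\alpha-2}\ln^{2j}(1/\delta)$, where $C'$ depends only on $\alpha$, $c$ and $C$.*

**Proof of Lemma 5.** The interval $[0,2h]$ contributes $O(h^\alpha)$. On $(2h,\delta)$, the integrand is at most

$$\frac{\{g(y)-g(y-h)\}^2}{g(y)}=O\big(h^2y^{\alpha-3}\ln^{2j}(2/y)\big).$$

The atom at $\delta$ contributes at most $2\,\mathbb P(\delta-h<Y\le\delta)^2=O(h^2\delta^{2\alpha-2})$. Since $\alpha>2$, each of the three contributions satisfies the stated bound. ∎
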